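# Faster Checking of Certified Symmetry Breaking Using a Single Dominance Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof logging makes symmetry breaking trustworthy, provided that one can afford to check the proofs. Anders et al. (2026) derive the lex-leader clauses for a symmetry that moves $k$ variables by a VeriPB proof of size $O(k)$. Checking it takes time $O(n)$, where $n$ is the length of the lexicographic order, and they left this gap open. We close it in the amortized sense, without changing the proof system. For any list of $m$ syntactic symmetries of total support size $K$, we derive the same clauses by a proof of size $O(K)$ that is checked in time $O(K)$ instead of $O(nm)$. Both bounds assume a checker with indexed constraints and the optimizations of Anders et al. Both exclude the test that each permutation is a symmetry, which our proof performs twice rather than once. The proof applies the dominance rule only once. In the same cost model, we show that breaking each symmetry by its own dominance step can require time $\Omega(nm)$, for every fixed order over the input variables and every encoding of it.

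## 1 Introduction

A solver that ignores the symmetries of a combinatorial problem may refute essentially the same partial solution many times. The standard remedy in Boolean satisfiability (SAT) solving is to add *lex-leader* constraints (Crawford et al. 1996). These require an assignment to be lexicographically no larger than its image under each symmetry in a list. Since they discard solutions, a certifying solver cannot justify them by implicational reasoning.

Heule, Hunt, and Wetzler (2015) gave DRAT proofs for certain systems of symmetries, and Kołodziejczyk and Thapen (2024) showed that DRAT can handle any single symmetry. For an arbitrary list, turning a given solution into one that satisfies all the lex-leader constraints is PLS-complete (Scheder and Tantow 2025). The *dominance* rule of the VeriPB proof system (Bogaerts et al. 2023) avoids this search. It only asks that a solution violating the new constraint can be replaced by a strictly smaller one in some fixed order.

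Bogaerts et al. encoded the lexicographic order with exponentially large coefficients. Anders et al. (2026) removed these by allowing auxiliary variables in orders. Their main theorem (Theorem 2 of the extended version) assumes that the lexicographic order over $n$ variables is loaded. It states that the clauses for a symmetry moving $k$ variables have a proof of size $O(k)$ that can be checked in time $O(n)$.

The checker thus traverses the whole order even for a symmetry that swaps two variables. Anders et al. identify this as the main obstacle to faster checking. Later work has taken other routes. Anders, Codel, and Heule (2026) use orbitopal fixing, which needs no dominance, in place of lex-leader constraints. Demirović et al. (2026) build lex-leader steps into a separate proof system for constraint programming.

In this work, we remove the repeated traversal within the existing proof system, for arbitrary overlapping symmetries. Suppose that $m$ symmetries move $k_1,\dots,k_m$ variables, and let $K=\sum_j k_j$. The total costs compare as follows, where the first row is the analysis given by Anders et al.

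| Method | Proof size | Checking time |
|---|---|---|
| Bogaerts et al. (2023) | $O(n^2+nK)$ | $O(n^2m+n\sum_j k_j^2)$ |
| Anders et al. (2026) | $O(n+K)$ | $O(nm)$ |
| Theorem 1 | $O(K)$ | $O(K)$ |

The lex-leader clauses themselves have size $\Theta(K)$, so the last row is optimal. Following Anders et al., the table omits the cost $O(W)$ of testing that the permutations are symmetries. Our theorems include it, and Section 2.3 defines it together with the cost model. As an example, take a Tseitin formula on a square grid with $n$ edges, and the symmetries that negate the four edges of a face. The bound on the checking time, including $W$, drops from $O(n^2)$ to $O(n)$.

Theorem 1 treats the whole list as one batch, loads its own order, and leaves the new clauses among the core constraints. Theorem 2 leaves both the core and the loaded lexicographic order untouched, as Anders et al. do. It has checking time $O(n+K+W)$, but its proof contains one copy of the affected part of the formula. Theorem 3 shows that, in our cost model, this additive $n$ is necessary. It also shows that no choice of fixed order over the input variables avoids time $\Omega(nm)$ if each symmetry is broken by its own dominance step.

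The main idea is to load the order over a *snapshot* of the variables. Symmetries can then act on the original variables without involving the order, and one dominance step copies the result back to the snapshot. We use conditional permutations controlled by a fresh variable, as do Heule, Hunt, and Wetzler (2015). Computing an improving move in extension variables and copying it back by dominance is due to Kołodziejczyk and Thapen (2024), who use it for polynomial simulations. Two further ingredients give a linear bound. We use checked deletion with the *inverse* symmetry to avoid copying the formula. We also prove that $m$ sparse lexicographic improvements compose at total cost $O(n+K)$, without $m$ appeals to transitivity.

Section 2 reviews the proof system. Section 3 shows how to apply the symmetries cheaply, and Section 4 derives the lex-leader clauses. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

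## 2 Preliminaries

A *literal* is a Boolean variable $x$ or its negation $\bar x=1-x$. A *constraint* is an integer linear inequality over literals, and a *formula* is a set of constraints. The clause $\bigvee_i\ell_i$ is the constraint $\sum_i\ell_i\ge1$.

A *substitution* $\omega$ maps variables to literals or constants, and acts on literals by respecting negation. Its *support* $\operatorname{supp}(\omega)$ is the set of variables that it moves. We write $G{\upharpoonright}_\omega$ for the result of applying $\omega$ to $G$. An assignment $\alpha$ satisfies $G{\upharpoonright}_\omega$ exactly when $\alpha\circ\omega$ satisfies $G$.

We write $G\vdash H$ if every constraint of $H$ has a cutting planes derivation from $G$. Such derivations use literal axioms $\ell\ge0$, positive linear combinations, and division with rounding up.

### 2.1 The VeriPB Proof System

We use the system of Bogaerts et al. (2023), as extended by Anders et al. (2026), for decision problems. A proof transforms a *configuration*, which consists of a *core* set $\mathcal C$, a *derived* set $\mathcal D$, and a loaded order. It starts from $(\mathcal C,\mathcal D)=(F,\emptyset)$ and the trivial order over no variables.

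An order is given by a list $\vec z$ of distinct variables and two formulas $\mathcal S(\vec u,\vec v)$ and $\mathcal O(\vec u,\vec v)$. These may contain auxiliary variables that occur nowhere else. We have $\alpha\preceq\beta$ if some assignment to the auxiliary variables satisfies both formulas with $\vec u=\alpha(\vec z)$ and $\vec v=\beta(\vec z)$. The formula $\mathcal S$ is called the *specification*. Every assignment to $\vec u,\vec v$ extends to one that satisfies it (Anders et al. 2026, Lemma 1).

**Proof Rules.** We need the following rules.

- *Implication* adds $C$ to $\mathcal D$ if $\mathcal C\cup\mathcal D\vdash C$.
- *Redundance* adds $C$ to $\mathcal D$, given a substitution $\omega$, called the *witness*, such that
$$\mathcal C\cup\mathcal D\cup\{\neg C\}\cup\mathcal S(\vec z{\upharpoonright}_\omega,\vec z)\ \vdash\ (\mathcal C\cup\mathcal D\cup\{C\}){\upharpoonright}_\omega\cup\mathcal O(\vec z{\upharpoonright}_\omega,\vec z).\tag{1}$$
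- *Dominance* adds $C$ to $\mathcal D$, given a witness $\omega$ such that
$$\mathcal C\cup\mathcal D\cup\{\neg C\}\cup\mathcal S(\vec z{\upharpoonright}_\omega,\vec z)\ \vdash\ \mathcal C{\upharpoonright}_\omega\cup\mathcal O(\vec z{\upharpoonright}_\omega,\vec z),\tag{2}$$
$$\mathcal C\cup\mathcal D\cup\{\neg C\}\cup\mathcal S(\vec z,\vec z{\upharpoonright}_\omega)\cup\mathcal O(\vec z,\vec z{\upharpoonright}_\omega)\ \vdash\ \bot.\tag{3}$$
- *Transfer* copies a constraint from $\mathcal D$ to $\mathcal C$.
- *Deletion* removes any constraint from $\mathcal D$. *Checked deletion* removes $C$ from $\mathcal C$ if $C$ can be derived by redundance from $(\mathcal C\setminus\{C\},\emptyset)$. The derived set may be kept (Bogaerts et al. 2023, Definition 8).
- *Order change* loads any order that has been proved reflexive and transitive, provided that $\mathcal D=\emptyset$.

The constraints to the right of $\vdash$ are called *proof goals*.

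**The Lexicographic Order.** We use the encoding of Anders et al. With $a_0=d_0=1$, its specification states
$$\begin{aligned}a_i&\Leftrightarrow a_{i-1}\wedge(u_i\ge v_i)&&(1\le i<n),\\ d_i&\Leftrightarrow d_{i-1}\wedge(\bar a_{i-1}\vee u_i\le v_i)&&(1\le i\le n),\end{aligned}\tag{4}$$
and $\mathcal O=\{d_n\ge1\}$. Each equivalence consists of two constraints with at most five variables and coefficients at most four. By their Theorem 1, this order can be defined and proved reflexive and transitive with size and checking time $O(n)$.

### 2.2 Symmetry Breaking

A *symmetry* of $F$ is a substitution $\sigma$ that permutes the literals and satisfies $F{\upharpoonright}_\sigma=F$. It permutes the literals over its support, and $\sigma^{-1}$ is a symmetry with the same support.

Throughout, $\sigma_1,\dots,\sigma_m$ are distinct non-identity symmetries of $F$, and $x_1,\dots,x_n$ is an ordered list of variables containing their supports. We put $k_j=|\operatorname{supp}(\sigma_j)|$ and $K=\sum_jk_j$. A variable is *moved* if it belongs to one of the supports.

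When $j$ is fixed, we write $\sigma=\sigma_j$ and $k=k_j$, list the support in order as $y_1,\dots,y_k$, and drop the subscript $j$ from other variables. The *lex-leader condition* for $\sigma$ is
$$(y_1,\dots,y_k)\le_{\rm lex}(\sigma(y_1),\dots,\sigma(y_k)).$$
With $s_0=1$ and fresh variables $s_l=s_{j,l}$, it is encoded by the clauses
$$\begin{aligned}&\bar s_{l-1}\vee\bar y_l\vee\sigma(y_l)&&(1\le l\le k),\\ &s_l\vee\bar s_{l-1}\vee\bar y_l,\qquad s_l\vee\bar s_{l-1}\vee\sigma(y_l)&&(1\le l<k).\end{aligned}\tag{5}$$
These are the clauses derived by Anders et al. We let $B$ be their union over all $j$.

### 2.3 The Cost of Proof Checking

The bounds of Anders et al. presuppose a checker that does not scan all its constraints at every step. We use the following explicit model. Sizes are measured in words, and a variable name, identifier, or coefficient occupies one word. Hash table operations take constant time per word.

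1. A cutting planes operation costs the total size of its operands. Reading, storing, transferring, or removing a constraint costs its size. Loading an order costs the length of $\vec z$.
2. The checker has occurrence lists for the core and for the derived set. A goal $D{\upharpoonright}_\omega$ for an existing constraint $D$ is generated only if $\omega$ moves a variable of $D$, and then costs the size of $D$. A goal needs no derivation if it is trivially true or is one of the premises.
3. A redundance step whose witness moves no variable of $\vec z$ skips the order goals. Every other redundance or dominance step pays the size, before substitution, of $\mathcal O$ and of those constraints of $\mathcal S$ that it uses.

Item 3 consists of the two optimizations introduced by Anders et al., implicit reflexivity and lazy loading. A checked deletion costs as much as its redundance step. All our derivations name their premises, so the checker does not search for them.

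Let $w_j$ be the total size of the constraints of $F$ that contain a variable of $\operatorname{supp}(\sigma_j)$, and let $W=\sum_jw_j$. By item 2, the goals $F{\upharpoonright}_{\sigma_j}$ take no space in the proof and time $O(w_j)$ to check. With this cost included, the method of Anders et al. takes time $O(nm+W)$.

## 3 Applying Symmetries Without Using the Order

We first describe the plan informally. Let $\vec z$ be a copy of a solution $\vec x$. Make one pass through $\sigma_1,\dots,\sigma_m$, and apply each symmetry to $\vec x$ if this makes $\vec x$ smaller. If none is applied, then all lex-leader conditions hold. Otherwise $\vec x<_{\rm lex}\vec z$, and overwriting $\vec z$ by $\vec x$ is a strict improvement. One dominance step for the order over $\vec z$ therefore lets us assume that the pass changes nothing.

The pass itself never moves $\vec z$, so it causes no order goals. It does need care in two respects. The core must admit both the state after the pass and the state after $\vec z$ is overwritten. Also, each $x_i$ must occur in only a few constraints outside $F$, since all of these are visited whenever $x_i$ is moved. We meet both requirements by recording the pass in fresh variables and linking $x_i$ only to its latest record.

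### 3.1 Local Reasoning

In what follows, *bounded* means bounded by an absolute constant. A *statement* is a Boolean condition on boundedly many variables. We represent it by one clause for each falsifying assignment.

A statement follows by a *local inference* if it is implied by boundedly many available constraints, each with boundedly many variables and bounded coefficients. Below, "infer" always refers to a local inference. A *definition* of a variable $g$ is a statement $g\Leftrightarrow\varphi$, where $\varphi$ does not contain $g$. The next lemma collects standard facts.

**Lemma 1.** *Each of the following can be done with size and checking time $O(1)$.*

1. *Deriving a statement by a local inference, using cutting planes only.*
2. *Adding to $\mathcal D$ a definition of a variable that occurs in none of $\mathcal C$, $\mathcal D$, and $\vec z$.*
3. *Removing from the core a statement that follows by a local inference from the remaining core.*
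4. *Removing from the core a definition of a variable that occurs neither elsewhere in the core nor in $\vec z$.*

*Proof.* For part 1, take a premise and an assignment that falsifies it. Cancel the true literals using literal axioms, and divide by a sufficiently large integer. The result is a clause falsified by that assignment. The clauses obtained in this way are together equivalent to the premises, so resolution derives from them a subclause of each target clause. Cutting planes simulates resolution by addition and division, and adds missing literals by literal axioms. Only boundedly many variables are involved.

For part 2, add the clauses one at a time by redundance. For a clause $A\vee g$, use the witness $g\mapsto1$. The only nontrivial goals are the clauses $A'$ such that $A'\vee\bar g$ is already present. Falsifying $A$ makes $\varphi$ true and falsifying $A'$ makes it false, so $A'$ follows locally from $\neg(A\vee g)$. Clauses containing $\bar g$ are treated in the same way with $g\mapsto0$.

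Part 3 is checked deletion with the identity as witness. Part 4 is checked deletion with the witnesses from part 2. ∎

### 3.2 Recording One Pass

We introduce *versions* $x_i^j$ of each variable $x_i$, intended to hold its value after $j$ rounds of the pass. Put $x_i^0=z_i$. If $\sigma_j$ moves $x_i$, then $x_i^j$ is a fresh variable. Otherwise $x_i^j$ is another name for $x_i^{j-1}$. There are $n+K$ distinct versions in total. For a literal $\ell$ over $x_i$, let $\ell^j$ be the literal of the same sign over $x_i^j$.

The *links* after round $j$ are
$$L_j=\{x_i\Leftrightarrow x_i^j:1\le i\le n\}.$$

Fix $j$, and abbreviate
$$p_l=y_l^{\,j-1},\qquad q_l=\sigma(y_l)^{j-1}\qquad(1\le l\le k).$$
A fresh variable $b=b_j$ says whether $\sigma$ is applied. The formula $M_j$ consists of the definitions
$$y_l^{\,j}\Leftrightarrow(\text{if }b\text{ then }q_l\text{ else }p_l)\qquad(1\le l\le k).\tag{6}$$
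Thus, for every literal $\ell$ over the support, $\ell^j$ equals $\sigma(\ell)^{j-1}$ when $b=1$ and $\ell^{j-1}$ when $b=0$.

The formula $T_j$ says that $\sigma$ is applied exactly when it improves the current assignment. With $s_0=t_0=1$, it consists of the statements
$$\begin{aligned}s_l&\Leftrightarrow s_{l-1}\wedge(p_l=q_l)&&(1\le l\le k),\\ t_l&\Leftrightarrow t_{l-1}\wedge(\bar s_{l-1}\vee p_l\le q_l)&&(1\le l\le k),\\ b&\Leftrightarrow\bar t_k.\end{aligned}\tag{7}$$
The variables $s_l=s_{j,l}$ and $t_l=t_{j,l}$ are fresh. The same $s_l$ will later serve in (5).

After round $j$, the configuration will be
$$\mathcal C_j=F\cup L_j\cup M_1\cup\dots\cup M_j,\qquad\mathcal D_j=T_1\cup\dots\cup T_j.\tag{8}$$
Note that $x_i$ itself occurs only in $F$ and in its current link.

**Lemma 2.** *Suppose that an order over $\vec z$ is loaded. We can pass from $(\mathcal C_{j-1},\mathcal D_{j-1})$ to $(\mathcal C_j,\mathcal D_j)$ without the dominance rule, by a proof of size $O(k_j)$ that is checked in time $O(k_j+w_j)$.*

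*Proof.* We first introduce the new versions with $b$ fixed to $0$. We then free $b$ in the core, and finally force its intended value in the derived set.

**Moving the links.** Define $b\Leftrightarrow0$, and define the new versions by (6). For each $l$, infer the new link $y_l\Leftrightarrow y_l^{\,j}$ from $\bar b$, (6), and the old link $y_l\Leftrightarrow p_l$. Transfer $\bar b$, $M_j$, and the new links to the core.

Each of the $k$ old links now follows locally from these constraints, so we remove it from the core. Delete from the derived set everything added in this round except $\bar b$. The configuration is now
$$(\mathcal C_j\cup\{\bar b\},\ \mathcal D_{j-1}\cup\{\bar b\}).$$

**Freeing $b$ in the core.** Remove $\bar b$ from the core by checked deletion, with the witness
$$\omega^-:\qquad b\mapsto0,\qquad y_l\mapsto\sigma^{-1}(y_l),\qquad y_l^{\,j}\mapsto p_l\qquad(1\le l\le k).$$
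The premises are $\mathcal C_j$ and $b\ge1$. The goals are as follows.

- The clause $\bar b$ becomes trivially true.
- The goals from $F$ belong to $F{\upharpoonright}_{\sigma^{-1}}=F$.
- Each definition (6) becomes the tautology $p_l\Leftrightarrow p_l$.
- The link of $y_l$ becomes $\ell\Leftrightarrow p_l$, where $\ell=\sigma^{-1}(y_l)$. The link for the variable of $\ell$ gives $\ell\Leftrightarrow\ell^j$. Since $b=1$, definition (6) for that variable gives $\ell^j\Leftrightarrow\sigma(\ell)^{j-1}$, and the last literal is $p_l$. So this goal follows locally.

No other core constraint contains a variable moved by $\omega^-$. The derived set still contains $\bar b$.

**Forcing the value of $b$.** Define $s_l$ and $t_l$ as in (7), for increasing $l$. Infer $\bar b\vee\bar t_k$ from $\bar b$, and delete $\bar b$. Now derive $b\vee t_k$ by redundance, with the witness
$$\omega^+:\qquad b\mapsto1,\qquad y_l\mapsto\sigma(y_l),\qquad y_l^{\,j}\mapsto q_l\qquad(1\le l\le k).$$
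The negated clause gives $b=t_k=0$. The goals are as follows.

- The clause $b\vee t_k$ becomes trivially true. The clause $\bar b\vee\bar t_k$ becomes $\bar t_k$, which follows from the negated clause.
- The goals from $F$ belong to $F{\upharpoonright}_\sigma=F$.
- Each definition (6) becomes the tautology $q_l\Leftrightarrow q_l$.
- The link of $y_l$ becomes $\ell\Leftrightarrow q_l$, where $\ell=\sigma(y_l)$. The link for the variable of $\ell$ gives $\ell\Leftrightarrow\ell^j$. Since $b=0$, (6) gives $\ell^j\Leftrightarrow\ell^{j-1}$, and the last literal is $q_l$.

The witness does not affect the definitions of $s_l$ and $t_l$, or any $M_h$ or $T_h$ with $h<j$. We have reached $(\mathcal C_j,\mathcal D_j)$.

**Cost.** No witness moves a variable of $\vec z$, so all order goals are skipped. The goals from $F$ arise twice. They need no derivations and are checked in time $O(w_j)$. Everything else has size and checking time $O(k_j)$ by Lemma 1. ∎

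## 4 Breaking All Symmetries at Once

After the last round, we compare $\vec x$ with the snapshot. Put $e_0=1$ and define
$$e_i\Leftrightarrow e_{i-1}\wedge(x_i=z_i)\qquad(1\le i\le n).\tag{9}$$
Our dominance step will derive $e_n$. Lemma 3 lets us jump between distant positions at constant cost. Lemma 4 uses it to show that the pass cannot increase the assignment. Lemma 5 supplies the order goals, and Lemma 6 extracts the clauses $B$.

### 4.1 Shortcuts in a Chain of Implications

We will need up to $K$ implications of the form $e_i\Rightarrow e_h$ with $h\le i$. Following the chain from $i$ down to $h$ each time could cost $\Theta(nm)$ in total. Instead we split the chain into blocks. At most one block contains both truth values, so it suffices to derive the implications within a single shared copy of that block.

The square arrangement is familiar from the product encoding of Chen (2010). Proving a fact once for a copy selected by extension variables is the principle that Bryant, Battleman, and Heule (2026) use to embed lemmas in DRAT.

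**Lemma 3.** *Suppose that the definitions (9) are available. After $O(n)$ definitions and local inferences, every implication $e_i\Rightarrow e_h$ with $0\le h\le i\le n$ follows by one local inference.*

*Proof.* Infer $e_i\Rightarrow e_{i-1}$ for all $i$. Let $\lambda=\lceil\sqrt{n+1}\,\rceil$, and let $e_i$ denote the constant $0$ for $n<i\le\lambda^2$. Write $e_{g,r}=e_{g\lambda+r}$ for $0\le g,r<\lambda$, and $f_g=e_{g\lambda}$ for $0\le g\le\lambda$.

**Implications between blocks.** Within each block, follow the chain one step at a time to infer
$$f_{g+1}\Rightarrow e_{g,r},\qquad e_{g,r}\Rightarrow f_g.\tag{10}$$
These include $f_{g+1}\Rightarrow f_g$. By increasing $g-g'$, infer $f_g\Rightarrow f_{g'}$ for all $g'\le g$.

**The shared block.** Let $c_{0,r}$ denote $e_{0,r}$. For $1\le g<\lambda$, define
$$c_{g,r}\Leftrightarrow(\text{if }f_g\text{ then }e_{g,r}\text{ else }c_{g-1,r}),$$
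and write $c_r=c_{\lambda-1,r}$. For $r\ge1$ and increasing $g$, infer $c_{g,r}\Rightarrow c_{g,r-1}$ from the two definitions, the chain, and the same implication for $g-1$. By increasing $r-r'$, infer $c_r\Rightarrow c_{r'}$ for all $r'\le r$.

For decreasing $g$, infer
$$\bar f_{g+1}\Rightarrow(c_r=c_{g,r}).\tag{11}$$
This is trivial for $g=\lambda-1$. For smaller $g$, the assumption $f_{g+1}=0$ gives $f_{g+2}=0$, and hence $c_r=c_{g+1,r}=c_{g,r}$. We have used $O(\lambda^2)=O(n)$ steps so far.

**Deriving a shortcut.** Consider $e_{g,r}\Rightarrow e_{g',r'}$. If $g'<g$, use
$$e_{g,r}\Rightarrow f_g\Rightarrow f_{g'+1}\Rightarrow e_{g',r'}.$$
Otherwise $g'=g$ and $r'\le r$. Assume $e_{g,r}=1$, so that $f_g=1$. If $f_{g+1}=1$, then $e_{g,r'}=1$ by (10). If $f_{g+1}=0$, then (11) and the definitions give $c_r=e_{g,r}$ and $c_{r'}=e_{g,r'}$, and we apply $c_r\Rightarrow c_{r'}$. Each case uses boundedly many premises. ∎

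### 4.2 Comparing the Result with the Snapshot

We now reason position by position instead of round by round. If $\vec x$ and $\vec z$ agree before position $i$, then no round has changed those positions. Hence no round can have increased position $i$.

**Lemma 4.** *Suppose that $L_m$, all $M_j$ and $T_j$, and the definitions (9) are available. With $O(n+K)$ definitions and local inferences, we can derive*
$$e_{i-1}\Rightarrow x_i\le z_i\qquad\text{for every }i,\tag{12}$$
$$e_i\Rightarrow x_i^j=z_i\qquad\text{for every distinct version }x_i^j,\tag{13}$$
$$e_n\Rightarrow\bar b_j\qquad\text{for every }j.\tag{14}$$

*Proof.* Start with the derivation of Lemma 3.

**Facts about one round.** Fix $j$. From (7), infer $s_l\Rightarrow t_l$ for increasing $l$. Next infer $(t_l\wedge\bar s_l)\Rightarrow t_k$ for decreasing $l$, using that $t_l\wedge\bar s_l$ implies $t_{l+1}\wedge\bar s_{l+1}$. Then infer
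$$b\Rightarrow\bar s_k,\qquad(b\wedge s_{l-1})\Rightarrow q_l\le p_l\quad(1\le l\le k).\tag{15}$$
The first statement holds because $s_k\Rightarrow t_k\Rightarrow\bar b$. For the second, suppose that $s_{l-1}=1$ and $p_l<q_l$. Then $t_{l-1}=1$, so $t_l=1$ and $s_l=0$. This gives $t_k=1$ and $b=0$. Over all rounds, these are $O(K)$ inferences.

**Sweeping over the positions.** We process $i=1,\dots,n$ in turn. Along with (12) and (13), we derive
$$(e_i\wedge b_j)\Rightarrow s_{j,l}\tag{16}$$
for every pair $(j,l)$ such that $x_i$ is the $l$th variable in the support of $\sigma_j$.

Fix $i$. For each such pair, first infer
$$(e_{i-1}\wedge b_j)\Rightarrow s_{j,l-1}.\tag{17}$$
This is trivial if $l=1$. Otherwise, let $x_h$ be the preceding variable in the support of $\sigma_j$. Lemma 3 gives $e_{i-1}\Rightarrow e_h$, and (16) has already been derived at position $h$.

Next infer
$$e_{i-1}\Rightarrow x_i^j\le x_i^{j-1}.\tag{18}$$
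Indeed, if $b_j=0$, then the two versions are equal by (6). If $b_j=1$ and $e_{i-1}=1$, then (17), (15), and (6) give $x_i^j=q_l\le p_l=x_i^{j-1}$.

The statements (18) relate consecutive distinct versions of $x_i$. The first version is $z_i$, and the last is linked to $x_i$. One forward and one backward sweep through the versions therefore give
$$e_{i-1}\Rightarrow x_i^j\le z_i,\qquad e_{i-1}\Rightarrow x_i\le x_i^j$$
for each of them. These yield (12). Since $e_i$ implies both $e_{i-1}$ and $x_i=z_i$, they also yield (13).

We can now infer (16). Suppose that $e_i=b_j=1$. Then $s_{j,l-1}=1$ by (17). By (6) and (13), we have $q_l=x_i^j=z_i=x_i^{j-1}=p_l$. Hence $s_{j,l}=1$ by (7).

The sweep uses $O(1)$ inferences for each position and for each pair $(j,l)$, so $O(n+K)$ in total.

**Deriving (14).** Let $x_h$ be the last variable in the support of $\sigma_j$. Lemma 3 gives $e_n\Rightarrow e_h$. By (16), $e_h\wedge b_j$ implies $s_{j,k_j}$, which contradicts the first statement in (15). Thus (14) follows by one local inference. ∎

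### 4.3 The Dominance Step

**Lemma 5.** *Let $\mathcal S$ be the specification (4), and suppose that (9) and (12) are available. Then $O(n)$ local inferences derive $d_n$ from $\mathcal S(\vec x,\vec z)$. Likewise, $O(n)$ local inferences derive $\bot$ from $\mathcal S(\vec z,\vec x)$, $d_n$, and $\bar e_n$.*

*Proof.* For the first claim, infer $d_i$ and, when $i<n$, the implication $a_i\Rightarrow e_i$, for increasing $i$. Both are trivial for $i=0$. If $a_{i-1}$ holds, then so does $e_{i-1}$, and (12) gives $x_i\le z_i$. Together with $d_{i-1}$, this proves $d_i$. If $a_i$ holds, then both $a_{i-1}$ and $x_i\ge z_i$ hold. So $x_i=z_i$, and $e_i$ follows.

For the second claim, infer $d_i$ for decreasing $i$. Then infer $e_i$ and, when $i<n$, also $a_i$, for increasing $i$. From $d_i$ and $a_{i-1}$ we get $z_i\le x_i$. From $e_{i-1}$ and (12) we get $x_i\le z_i$. Hence $x_i=z_i$, which gives $e_i$ and $a_i$. Finally, $e_n$ contradicts $\bar e_n$. ∎

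**Lemma 6.** *Suppose that $e_n$ is available in addition to the premises and conclusions of Lemma 4. Then $O(n+K)$ local inferences derive all units $\bar b_j$, all equivalences $x_i^j\Leftrightarrow x_i$, and the clauses $B$.*

*Proof.* Infer $e_i$ for decreasing $i$. The equivalences follow from (9) and (13), and the units follow from (14).

Fix $j$. From $\bar b$ and (7), infer $t_k$ and then $t_l$ for decreasing $l$. The equivalences give $p_l=y_l$ and $q_l=\sigma(y_l)$. So the definition of $t_l$ yields
$$s_{l-1}\Rightarrow y_l\le\sigma(y_l),$$
which is the first clause in (5). Suppose that $s_{l-1}=1$, and that $y_l=1$ or $\sigma(y_l)=0$. Then this inequality is an equality, so $s_l=1$ by (7). This gives the other two clauses. ∎

Combining the lemmas gives the main result.

**Theorem 1.** *Let $\sigma_1,\dots,\sigma_m$ be symmetries of a formula $F$ with total support size $K$. For any ordering of the variables, let $B$ be their lex-leader clauses (5). There is a VeriPB proof of size $O(K)$ that leads from the initial configuration $(F,\emptyset)$ to $(F\cup B,\emptyset)$ and applies the dominance rule once. In the model of Section 2.3, it is checked in time $O(K+W)$.*

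*Proof.* Removing the unmoved variables from the list $\vec x$ does not change $B$, so we may assume that $n\le K$.

**The pass.** Define fresh variables by $z_i\Leftrightarrow x_i$. Transfer these definitions to the core and empty the derived set. Define the order (4) and load it over $\vec z$. This reaches $(\mathcal C_0,\mathcal D_0)$ at cost $O(n)$. Apply Lemma 2 for $j=1,\dots,m$. Then add the definitions (9) and apply Lemma 4, keeping all of this in the derived set. The core is still $\mathcal C_m$.

**Dominance.** Derive $e_n$ by dominance. The witness $\omega$ maps every $b_j$ to $0$ and every version of $x_i$, including $z_i$, to $x_i$. It moves no variable of $F$. It turns each link and each definition (6) into a tautology $x_i\Leftrightarrow x_i$. This settles the goals $\mathcal C_m{\upharpoonright}_\omega$ in time $O(K)$.

Since $\vec z{\upharpoonright}_\omega=\vec x$, Lemma 5 provides the remaining goals in (2) and (3). Now apply Lemma 6.

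**Cleaning up.** Transfer $B$, the units $\bar b_j$, and the equivalences $x_i^j\Leftrightarrow x_i$ to the core. These equivalences include $L_m$. Empty the derived set and load the trivial order.

Each definition (6) follows locally from $\bar b_j$ and two equivalences, so we remove it by Lemma 1(3). Every $b_j$ and every version now occurs only in its own definition, namely $b_j\Leftrightarrow0$ or $x_i^j\Leftrightarrow x_i$. We remove these by Lemma 1(4). The remaining core is $F\cup B$.

The applications of Lemma 2 have total size $O(K)$ and checking time $O(K+W)$. All other parts have size and checking time $O(n+K)=O(K)$. ∎

Given the moved variables in order and the ordered supports with their images, the proof can also be written in time $O(K)$. The versions and premises needed for each step are found by table lookup.

### 4.4 Keeping the Core and the Order Fixed

Theorem 1 suits preprocessing, where $F\cup B$ is handed to a solver. If more symmetries are to be broken later, the core should remain $F$ and the order should remain loaded. We achieve this by letting the input variables serve as the snapshot.

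Let $N$ be the total size of the constraints of $F$ that contain a moved variable. Note that $N\le W$.

**Theorem 2.** *Consider a configuration $(F,\mathcal D)$ in which the order (4) is loaded over $n$ variables. Let $\sigma_1,\dots,\sigma_m$ be symmetries of $F$ that move only these variables. Let $B$ be their lex-leader clauses for this ordering, with fresh variables $s_{j,l}$. We can reach $(F,\mathcal D\cup B)$, without changing the core or the order, by a proof of size $O(n+K+N)$. In the model of Section 2.3, it is checked in time $O(n+K+W)$.*

*Proof.* Call the ordered variables $z_1,\dots,z_n$. For each moved $z_i$, define a fresh variable by $x_i\Leftrightarrow z_i$. For each unmoved $z_i$, let $x_i$ denote $z_i$ itself, so that its link is trivial.

Let $F'$ consist of the constraints of $F$ that contain a moved variable, with each $z_i$ renamed to $x_i$. To replace a term $c\ell$ by its renamed form $c\ell'$, add $c$ times the link clause $\bar\ell+\ell'\ge1$. One linear combination per constraint thus derives $F'$, at total cost $O(N)$. After the same renaming, each $\sigma_j$ is a symmetry of $F'$.

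Run the rounds of Lemma 2 on $F'$, keeping everything in the derived set. The transfers and the step with $\omega^-$ are omitted, and old links are removed by ordinary deletion. The witness $\omega^+$ moves only fresh variables. It therefore causes no goals from $F$, from the original set $\mathcal D$, or from the order. Its other goals are the same as before.

Add the definitions (9) and apply Lemma 4. Neither that lemma nor Lemmas 5 and 6 require $x_i$ and $z_i$ to be distinct at unmoved positions. Derive $e_n$ by dominance with the witness $z_i\mapsto x_i$. The goals from the core are exactly the constraints of $F'$, which are premises, and Lemma 5 supplies the order goals.

Lemma 6 now gives the lex-leader clauses over $\vec x$ and the equivalences $z_i\Leftrightarrow x_i$. Infer the same clauses over $\vec z$, and delete all other new constraints. The bounds follow by adding the costs and using $N\le W$. ∎

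## 5 Lower Bounds for Proof Checking

One might hope to obtain similar savings from a better encoding of the order, such as a tree in place of the chain (4). We show that this is impossible in the model of Section 2.3.

Consider a dominance step, or a redundance step whose witness moves a variable of $\vec z$. We say that it *reads* position $i$ if $u_i$ or $v_i$ occurs in $\mathcal O$ or in a constraint of $\mathcal S$ that the step uses. Its checking time is at least the number of positions that it reads.

**Lemma 7.** *Suppose that such a step derives $C$ with witness $\omega$, and let $\alpha$ satisfy $\mathcal C\cup\mathcal D\cup\{\neg C\}$. Let $\beta$ and $\gamma$ be assignments to $\vec z$ that agree with $\alpha\circ\omega$ and $\alpha$, respectively, at all positions read. Then $\beta\preceq\gamma$. For a dominance step, also $\gamma\not\preceq\beta$.*

*Proof.* Choose an assignment $\rho$ to the auxiliary variables that satisfies $\mathcal S(\beta,\gamma)$. The specification constraints used by the step mention only positions that are read. Hence $\alpha\cup\rho$ satisfies every premise used in (1) or (2), and therefore satisfies $\mathcal O(\vec z{\upharpoonright}_\omega,\vec z)$. Since $\mathcal O$ also mentions only positions that are read, $\rho$ satisfies $\mathcal O(\beta,\gamma)$. Thus $\beta\preceq\gamma$.

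For a dominance step, suppose that some assignment $\rho'$ witnesses $\gamma\preceq\beta$. By the same reasoning, $\alpha\cup\rho'$ satisfies every premise used in (3), which is impossible. ∎

Call a proof *direct* if it keeps one order over variables of $F$ loaded and contains, for every $j$, a dominance step with the following two properties.

- Its witness is $\sigma_j$.
- Every solution of $F$ that violates the lex-leader condition for $\sigma_j$, and for no other listed symmetry, extends to a solution of its premises $\mathcal C\cup\mathcal D\cup\{\neg C\}$.

The proofs of Anders et al. are direct. Their premises consist of $F$, the clauses for earlier symmetries, definitions, and the negated lex-leader condition for $\sigma_j$.

**Theorem 3.** *The following hold in the model of Section 2.3.*

1. *For every $n\ge3$, there is a formula $F$ over $n$ variables with a symmetry $\sigma$ such that $K=2$, $W=O(1)$, and the following holds. Suppose that any encoding of the lexicographic order over the $n$ variables is loaded. Every derivation of the lex-leader clauses for $\sigma$ from $(F,\emptyset)$ that changes neither the core nor the order takes time at least $n-2$ to check.*
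2. *For every $m$, there is a formula over $n=2m$ variables with $m$ symmetries such that $K+W=O(n)$, but every direct proof takes time at least $m(m-1)/2$ to check. The loaded order need not be lexicographic.*

*Proof.* **Part 1.** Let $F$ consist of the units $x_1,\dots,x_{n-2}$ and the clause $x_{n-1}\vee x_n$. Let $\sigma$ swap $x_{n-1}$ and $x_n$. The assignment $\alpha_0=(1,\dots,1,0)$ satisfies $F$ and violates the lex-leader clause $\bar x_{n-1}\vee x_n$.

Consider the first step after which $\alpha_0$ no longer extends to a solution of $\mathcal C\cup\mathcal D$. Let $\alpha$ be an extension that was a solution before this step. The step adds a constraint $C$ falsified by $\alpha$, so it uses redundance or dominance, with some witness $\omega$.

The assignment $\alpha\circ\omega$ satisfies $F$ and differs from $\alpha_0$ on $\vec x$. For redundance, it differs because it satisfies $\mathcal C\cup\mathcal D\cup\{C\}$. For dominance, it differs because it is strictly smaller. In particular, $\omega$ moves a variable of the order.

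Suppose that some position $i\le n-2$ is not read. Let $\beta$ be the restriction of $\alpha\circ\omega$ to $\vec x$, and let $\gamma$ be $\alpha_0$ with $x_i$ changed to $0$. Lemma 7 gives $\beta\le_{\rm lex}\gamma$. But $\beta$ satisfies $F$ and so begins with $n-2$ ones, a contradiction.

**Part 2.** Let $F=\{x_{2j-1}\vee x_{2j}:1\le j\le m\}$, and let $\sigma_j$ swap the $j$th *pair* $(x_{2j-1},x_{2j})$. Let $\alpha_j$ give this pair the values $(1,0)$ and all other variables the value $1$. It satisfies $F$ and violates only the $j$th lex-leader condition. It therefore extends to a solution of the premises of step $j$, the dominance step for $\sigma_j$.

Suppose that, for some $j\ne h$, step $j$ reads no position holding a variable of pair $h$, and step $h$ reads no position holding a variable of pair $j$. Define two assignments as follows.

| | Pair $j$ | Pair $h$ | Other pairs |
|---|---|---|---|
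| $\beta$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
| $\gamma$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |

At the positions read by step $j$, the assignments $\beta$ and $\gamma$ agree with $\alpha_j\circ\sigma_j$ and $\alpha_j$, respectively. Lemma 7 gives $\gamma\not\preceq\beta$. At the positions read by step $h$, the assignments $\gamma$ and $\beta$ agree with $\alpha_h\circ\sigma_h$ and $\alpha_h$, respectively. Lemma 7 gives $\gamma\preceq\beta$, a contradiction.

So for each of the $m(m-1)/2$ sets $\{j,h\}$, one of the two steps reads a position in the other's pair. A step and a position together determine $\{j,h\}$, so these reads are all distinct. ∎

On the formulas of part 2, direct proofs need time $\Omega(n^2)$, whereas Theorems 1 and 2 give time $O(n)$.

## 6 Concluding Remarks

For static lex-leader symmetry breaking, the checker needs to reason about the order only once. In our cost model, the work beyond testing the symmetries is proportional to the size of the clauses added. Since no new rule is used, the existing soundness proof for VeriPB applies unchanged.

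These results are asymptotic, and we have not implemented the construction. It uses more constraints per moved variable than the method of Anders et al. (2026), which may remain faster when there are few symmetries or when each moves most of the variables. The lower bounds depend on charging for the order constraints instantiated at each step. They do not apply to a checker that reuses this work across steps or has lexicographic comparison built in.

Two questions remain. The first is whether the term $N$ can be removed from the proof size in Theorem 2. The second is whether the term $W$ can be reduced when the listed symmetries are products of a few generators.
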